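# Minimizing Weighted Flow-time under Knapsack Constraint: A Pseudo-polynomial Approximation Scheme on a Single Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider preemptive scheduling on a single machine, where every job has a release date, a size, a weight and a profit. The task is to select jobs of total profit at least $\Pi$ and to minimize their weighted flow-time. For every fixed $\varepsilon>0$, we give a deterministic $(1+\varepsilon)$-approximation algorithm that does not violate the profit constraint. Its running time is polynomial in the input length and in $\min\{P,W\}$, where $P$ and $W$ are the ratios of the largest to the smallest size and weight. Profits are arbitrary. The previous guarantee under this constraint, due to Bera, Das and Kumar, was $O(\log P)$ and required unit weights.

**Keywords:** Approximation schemes, Weighted flow-time, Scheduling with outliers

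## 1 Introduction

A scheduler that may turn jobs away has to decide both which jobs to serve and when to serve them. Under a *knapsack constraint*, job $j$ has a profit $\pi_j$, and the served jobs must earn at least $\Pi$. For flow-time objectives the two decisions are tightly coupled, since one extra job can delay everything that follows it.

Gupta et al. [10] obtained an $O(\log P)$-approximation for total flow-time on identical machines with unit profits. Bera, Das and Kumar [5] obtained the same ratio for arbitrary profits and subset parallel machines. Both papers single out the case of one machine. Without the constraint this case can be solved exactly, but with it the natural LP has an integrality gap of $\Omega(\log P)$ [10].

This raises the question of whether selection really makes flow-time harder to approximate. We show that on one machine, with polynomially bounded sizes or weights, it is no obstacle to an approximation scheme. This holds even for *weighted* flow-time, for which a scheme without selection was found only in 2023 [1].

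### 1.1 Our Results and Techniques

We call the single machine weighted problem `WtdFlowKnap`.

**Theorem 1.1.** *For every fixed $\varepsilon>0$, there is a deterministic algorithm for `WtdFlowKnap` that schedules jobs of profit at least $\Pi$ with weighted flow-time at most $1+\varepsilon$ times the optimum. Its running time is $(n\min\{P,W\})^{O_\varepsilon(1)}$ times a polynomial in the input length.*

Thus we get a PTAS if either $P$ or $W$ is polynomially bounded. We do not obtain polynomial time when both are superpolynomial. The problem is strongly NP-hard even if all jobs must be served [12], so the running time cannot also be polynomial in $1/\varepsilon$ unless P = NP. The same guarantee and running time hold for minimizing weighted flow-time plus rejection penalties.

The dynamic programs for weighted flow-time [1, 4, 14] examine each job at logarithmically many time scales. Their decisions need not agree, since one can keep the latest deadline. A decision to reject a job cannot be reconciled in this way. We need a dynamic program that decides on each job *once*, and its states must record in logarithmically many bits which jobs they may use. We show that every set of jobs has a near-optimal schedule that admits such states. There are three steps.

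- We cut time recursively. Jobs of all smaller scales may cross a cut, and we cannot store the crossing volume of each scale. By moving the cut and postponing a few jobs, we make all but one of these volumes zero or a power of two.

- We choose afresh the jobs that wait for a long time, and let a few of their neighbours wait for a short time. Within each busy period of the other jobs, the waiting jobs then fill a staircase in the plane of weights and size-to-weight ratios, apart from some jobs on its boundary. Jobs inside the staircase are left to a higher level to decide.

- Boundary jobs are decided at a lower level and handed upwards as anonymous *tokens* of rounded size. The precision that one level needs ends where that of the next begins, so the numbers of bits telescope.

### 1.2 Related Work

Scheduling with outliers goes back to Charikar and Khuller [6]. Bansal et al. [2] studied flow-time with rejection penalties, mainly online. The general scheduling algorithm of Bansal and Pruhs [3] covers weighted flow-time with penalties and has a doubly logarithmic ratio. It loses this factor in the penalty too, so it does not meet a hard profit target. For subset parallel machines, the lower bound of Garg and Kumar [9] rules out a constant factor even without rejection, unless P = NP.

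For weighted flow-time without rejection, Chekuri and Khanna [7] gave a quasi-polynomial scheme. Batra, Garg and Kumar [4] gave a constant factor in pseudo-polynomial time, which Feige, Kulkarni and Li [8] made polynomial. The ratio was then reduced to $2+\varepsilon$ [14] and to $1+\varepsilon$ [1].

We borrow the shifted hierarchy of scales from [14] and the use of constantly many exact counters per state from [1]. The idea of encoding a whole root-to-leaf path in logarithmically many bits is from [4]. Selecting jobs by recursing on busy periods is in the spirit of Lawler [13]. When we make a cut, we treat the slots of some jobs as forbidden regions, as in [5].

## 2 Preliminaries

We are given a set $J$ of $n$ jobs. Job $j$ has release date $r_j\ge0$, size $p_j>0$, weight $w_j>0$ and profit $\pi_j\ge0$, all integers. For $S\subseteq J$, let $\mathrm{OPT}(S)$ be the least value of $\sum_{j\in S}w_j(C_j-r_j)$ over preemptive schedules of $S$, where $C_j$ is the completion time. We want to minimize $\mathrm{OPT}(S)$ subject to $\pi(S)\ge\Pi$.

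Suppose that pieces of work must be placed in a row of unit slots, each piece within its own window. This is feasible if and only if no interval of the row contains windows whose total volume exceeds its length [11]. In that case the earliest deadline first rule (EDF) succeeds, with any tie-breaking.

Logarithms are to base 2. Let $k=\Theta(1/\varepsilon)$ be a sufficiently large power of two. Choose an integer $g\ge10$ with $\sum_{\nu\ge g^2}2^{-\sqrt\nu}\le1/k^2$, and put
$$G=2^{g^2},\qquad K=2^{k^2G}.$$
The constants in $O(\cdot)$ are absolute, and those in $O_k(\cdot)$ depend on $k$.

**Rounding the input.** Guess the largest size $p_{\max}$ and the largest weight $w_{\max}$ in the optimal set, and discard all larger or heavier jobs. Round sizes and release dates up to multiples of $\delta=p_{\max}/(kn^2\min\{P,W\})$. Passing between the two instances adds at most $(n+1)\delta$ to each flow-time. If $P\le W$, this is $O(p_j/k)$ for every $j$. Otherwise its weighted sum is $O(w_{\min}p_{\max}/k)$. In both cases we lose a factor of $1+O(1/k)$.

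Take $\delta$ as the unit of time, and shrink each gap between consecutive release dates to at most $\sum_jp_j$. The horizon $T_0=\max_jr_j+\sum_jp_j$ is now polynomial in $kn\min\{P,W\}$. Round the weights up to multiples of $w_{\max}/(knT_0)$, which costs at most $w_{\max}/k$, and take this as the unit of weight.

Call a number *round* if it equals $(k+i)2^z$ for integers $0\le i<k$ and $z$. Multiply all times by $K$. Multiply all weights by $k$ and raise them to round numbers. After a total loss of $1+O(1/k)$, all data are integers, all weights are round, and $p_j\ge K$. Moreover $n$, the weights and the horizon are at most some $T=O_k((n\min\{P,W\})^{O(1)})$.

Let $L=\lceil\log T\rceil$. We say that there are *few* objects of some kind if each has a description of $O_k(L)$ bits. All our descriptions can be decoded efficiently from the input, so the algorithm can list them.

**Classes.** Two weights are in the same *family* if their quotient is a power of two. There are at most $k$ families. Let $\tilde p_j$ be the largest round number that is at most $p_j$. It is an integer, and $p_j<(1+1/k)\tilde p_j$. The *ratio* of $j$ is $\rho_j=\tilde p_j/w_j$, and its *class* is $(w_j,\rho_j)$. A family has $O(L)$ weights and $O(kL)$ ratios. Classes are compared only within a family.

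**Claim 2.1.** *Within a family, the following hold.*

*(a) If $\rho_{j'}>\rho_j$, then $\rho_{j'}w_j>p_j$.*

*(b) Let $\beta$ belong to the family. If jobs of weight at most $\beta$ each have total weight at least $\beta$, then some of them have total weight exactly $\beta$.*

*Proof.* For (a), the number $\rho_{j'}w_j$ is round and exceeds $\tilde p_j$. For (b), add the jobs in decreasing order of weight. The amount still missing is always a multiple of the next weight. □

A class $(w',\rho')$ *beats* $(w,\rho)$ if $w'\le w$ and $\rho'>\rho$. A *staircase* is a set of classes that contains every class beating one of its members. An *antichain* is a set of classes none of which beats another. Within a family, the classes of an antichain have distinct weights, and their ratios do not decrease with weight.

**Claim 2.2.** *There are few staircases and few antichains.*

*Proof.* A monotone sequence of $O(L)$ integers from a range of size $O(kL)$ takes $O_k(L)$ bits, by writing its differences in unary. This covers antichains. A staircase is given by the index $\theta(w)$ of its least ratio at each weight $w$. We have $\theta(w')\le\theta(w)+1$ for $w'\le w$. Hence $\theta$ is within one of its sequence of prefix maxima, which is monotone. □

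## 3 Decomposing a Schedule into Blocks

Fix a set $S$ and an optimal schedule for it, with flow-times $F_j$. The construction in this section is used only in the analysis.

We work with the scales $\Lambda_\ell=2^\phi K^\ell$ for $\ell\ge0$, where $0\le\phi<\log K$ is an integer. For $\lambda\ge K$, let $\Lambda(\lambda)$ be the largest scale that is at most $\lambda$. Its average over $\phi$ is at most $2\lambda/\log K$. So we can fix $\phi$ such that
$$\sum_{j\in S}w_j\Lambda(GF_j)\le2\,\mathrm{OPT}(S)/k^2.\tag{1}$$

Every slot will have a *range*, which is an interval of real time. A *real* slot $[t,t+1]$ is its own range. A *virtual* slot stands for a unit of machine time somewhere in its range, to be supplied by another part of the decomposition. A *packet* of *span* $\lambda$ at time $m$ is a group of virtual slots with range $[m,m+\lambda]$. The *reach* of a set of slots is the latest endpoint of their ranges.

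A job may be split, at most once, into a *token* and a *stub*. The stub may have volume zero. Whole jobs and stubs are called *job items*, and have the weight and class of their job. The only other items are *dummies*, which reserve machine time for packets.

A *block* of level $\ell$ consists of the following.

- A row of slots. It has the real slots of an interval $[\alpha,\alpha']$ of length at most $5\Lambda_\ell$, followed by packets at $\alpha'$. Their spans are increasing powers of two, at most $8\Lambda_\ell$.
- A feasible set of items. Each has a volume, a window in the row that begins at a real slot, and a number called its *span*.
- A *pool* $X\subseteq J$, whose jobs have current release dates in $[\alpha,\alpha')$. The jobs that have an item in the block are those of $S\cap X$.
- A staircase $D$ that contains the class of no job of $X$.

We maintain two invariants.

**(B1)** An item is either *deferred*, with infinite span and its deadline at the end of the row, or it has a span $\lambda\in[K,\Lambda_\ell)$ and is of one of these types:

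- (a) an *original* job, that is, a whole job with $\lambda=GF_j$ whose window consists of real slots of $[r_j,r_j+F_j]$;
- (b) an item released at $\alpha$ whose window consists of real slots of $[\alpha,\alpha+\lambda/8]$;
- (c) an item released after $\alpha'-\lambda/8$ whose window meets no packet of span greater than $\lambda$.

Stubs are deferred, and dummies are of type (b).

**(B2)** The stub of a job $j$ has volume less than $\tilde p_j$, and every class that beats its class lies in $D$.

The root block has the least level with $\Lambda_\ell>GT$. Its row is $[0,T]$, its items are the jobs of $S$ with windows $[r_j,r_j+F_j]$, its pool is $J$, and its staircase is empty.

Processing a block *settles* some items and tokens, which means that their windows become final. The other items are passed to child blocks. The *cost* of a settled token or job item of $j$ is $w_j(\tau-r_j)$, where $\tau$ is the reach of its window.

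**Theorem 3.1.** *The procedure of Section 3.1 produces a tree of blocks in which the settled job items and tokens cost at most $(1+O(1/k))\,\mathrm{OPT}(S)$. Over all choices of $S$, there are few possibilities for the pool of a block. There are also few possibilities for any multiset of tokens, recorded as (weight, volume) pairs, whose stubs lie in one block.*

### 3.1 The Decomposition

Consider a block of level $\ell+1$, and write $\Lambda=\Lambda_\ell$. An item is *long* if its span is at least $\Lambda$, and *short* otherwise.

**Cutting the row:** For each integer $e\ge1$ with $\alpha+(2e+1)\Lambda\le\alpha'$, we pick an integer $x\in[\alpha+(2e-1)\Lambda,\alpha+2e\Lambda)$ and cut the row near $x$. These points are at least $\Lambda$ away from each other and from $\alpha$ and $\alpha'$. A cut changes short items only within distance $\Lambda/4$ of $x$. By (B1), all short items there are original jobs, with $K\le F_j<\Lambda/G$.

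If $\Lambda<GK$, there are no such jobs, and we cut at $m=x$ without further changes. Otherwise let
$$\Delta_i=\Lambda/2^{i^2},\qquad t_i=x+\Delta_{i-1},$$
and let $\bar\imath$ be the last index with $\Delta_{\bar\imath}\ge K$. For $g\le i\le\bar\imath$, let $s_i$ be the multiple of $\Delta_i$ with $\Delta_i\le x-s_i<2\Delta_i$. Put $s_{\bar\imath+1}=x$, and call $[s_i,s_{i+1})$ *ring* $i$. The cut is made as in Figure 1.

> **Cut$(x)$:**
>
> 1. Give span $\Lambda$ to each short job that is released in a ring $i$, is due after $x$, and has $F_j>\Delta_{i-1}$. Then raise the deadline of every long item released in a ring to at least $x+1$.
> 2. For each ring $i$, let $A_i$ be the short jobs released in it and due after $x$. Let $B_i$ be the least power of two that is at least $w(A_i)$, or $0$ if $A_i$ is empty. The *candidates* are the jobs released in the ring that are due by $x$ and have weight at most $B_i$.
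>    - If they weigh at most $4B_i$ in total, let $Z_i$ be all of them and let $y_i=0$.
>    - Otherwise sort them by decreasing $p_j/w_j$. Let $Z_i$ be the shortest prefix of weight more than $4B_i$. Let $y_i$ be the least power of two that is at least $p_j/w_j$ for its last job.
>
>    The *box* of ring $i$ is $\{j\in J: s_i\le r_j<s_{i+1},\ w_j\le B_i,\ p_j/w_j>y_i\}$.
> 3. Choose $m\in[s_g,x]$ and volumes $v_g,\dots,v_q$ by Lemma 3.2. Here $q$ is the ring containing $m$, or $\bar\imath$ if $m=x$.
> 4. *Postpone* the pool jobs in the boxes of rings $i<q$, by giving them release date $m$.
> 5. For $i=q,q-1,\dots,g$ in this order, insert at $m$ a packet of $v_i$ slots and span $128\Delta_{i-1}$. Create for it a dummy of volume $v_i$ and span $16\Delta_{i-1}$, whose window is the real slots of $[m,t_i]$.
> 6. Give span $128\Delta_{i-1}$ to each $j\in A_i\cup Z_i$ with $r_j<m$. Its deadline becomes $t_i$ if it was postponed, and the end of packet $i$ otherwise. Lower the deadline of every other short job released before $m$ to at most $m$.

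*Figure 1: Making a cut near $x$*

Since $w(Z_i)\le5B_i$, the choices in step 2 give
$$w(Z_i)\le10\,w(A_i),\qquad p(Z_i)\ge2y_iB_i.\tag{2}$$

**Lemma 3.2.** *We can choose $m$ and $v_g,\dots,v_q$ so that the items remain feasible, and $v_i$ is zero or a power of two for every $i<q$.*

*Proof.* Take a feasible schedule $\sigma$ after step 1. Call an item *frozen* if it lies in some $Z_i$, or if it is released in a ring and due after $x$. Every item whose job lies in a box is frozen. Let $Y$ be the items that are not frozen and are due by $x$. A short job released before $x$ is frozen or lies in $Y$, because $x-s_g\ge\Lambda/G$.

Call a slot of $[s_g,x]$ *available* if $\sigma$ gives it to $Y$ or to a frozen item. Run EDF in the available slots on the work of $Y$ that $\sigma$ does after $s_g$. This meets all deadlines. Let $m\ge s_g$ be the first time at which all items of $Y$ released before $m$ are complete. Then $m\le x$, and EDF fills every available slot before $m$. We use the EDF schedule up to time $m$.

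Consider the slots after $m$ that $\sigma$ gave to items released before $m$ which are frozen or in $Y$. By counting, their number equals the volume of the frozen items released before $m$. Those after $x$ already belong to frozen items, which keep them. We distribute those in $[m,x]$ so as to complete these frozen items. Now no frozen item runs before $m$, the jobs of $Z_i$ finish by $x$, and the jobs of $A_i$ finish by $t_i$.

Call a job of $A_i\cup Z_i$ *packed* if it is released before $m$ and is not postponed. Fix $i<q$. The packed jobs of $A_i$ lie outside the box, so their total size is at most $y_iB_i$. If $y_iB_i<1$, there are none, and we set $v_i=0$. Otherwise there are two cases.

- Suppose the postponed jobs of $Z_i$ have total size at least $y_iB_i$. Exchange their slots with those of the packed jobs of $A_i$ until no packed job of ring $i$ runs after $x$. Set $v_i=0$.
- Otherwise, by (2), the packed jobs of ring $i$ have total size at least $y_iB_i$. Set $v_i=y_iB_i$, and assign $v_i$ of their slots to packet $i$, including all those after $x$.

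Assign all other slots of packed jobs to packet $q$, and let $v_q$ be their number. The slots assigned to any packet $i$ lie in $[m,t_i]$. Give them to its dummy, and move their work into the packet. A packed job of ring $i$ uses only packets $q$ and $i$, so it meets its new deadline. □

A job receives a new finite span at most once, since it is no longer original afterwards. Let $\mu$ be the sum of weight times new span over all such jobs in the whole tree.

**Lemma 3.3.** *The points $x$ can be chosen so that $\mu=O(\mathrm{OPT}(S)/k^2)$.*

*Proof.* Pick $x$ uniformly from its interval. By (2), we may charge $Z_i$ to $A_i$. Consider a short original job $j$, and let $\nu=\log(\Lambda/F_j)>g^2$.

The job is released before $x$ and due after $x$ with probability at most $F_j/\Lambda$. If it lies in $A_i$, then $F_j>\Delta_{i+1}$, and so $i+1>\sqrt\nu$. Hence
$$\Delta_{i-1}\le\Lambda2^{-(\sqrt\nu-2)^2}\le\Lambda2^{-\sqrt\nu}.$$
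If instead it gets span $\Lambda$ in step 1, then $i-1>\sqrt\nu$ and
$$0<x-r_j<2\Delta_i=2^{2-2i}\Delta_{i-1}\le F_j2^{-\sqrt\nu}.$$
This has probability at most $F_j2^{-\sqrt\nu}/\Lambda$.

So the expected charge to $j$ is $O(w_jF_j2^{-\sqrt\nu})$. For each cut, fix an $x$ whose total charge is at most the expectation. A job is charged by at most one cut per level, and its values of $\nu$ at different levels differ by at least one. The choice of $g$ finishes the proof. □

We now break the row after the packets of each cut. Each old packet of span at least $\Lambda$ also becomes a part by itself. We call the parts *segments*. There are at most $3K$ of them, and each has at most $5\Lambda$ real slots. By (B1) and step 6, the window of each short item lies within one segment.

Move the deadline of each long item to the end of the segment that contains its last slot. Even counting the inserted packets, its reach grows by at most $6\Lambda$. A long dummy of span $16\Delta\ge\Lambda$ that is released at $m$ therefore has reach at most $m+2\Delta+96\Delta$. This gives the following.

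**Claim 3.4.** *The range of every slot in the window of a long dummy lies in the range of the dummy's packet.*

**Choosing the jobs that wait:** We treat the segments that have real slots one at a time. Let the current one occupy positions $[a,b)$ of the row and begin at real time $t_0$. The ends of the later segments are its *far deadlines*. For a far deadline $d$, put
$$h(d)=\mathrm{reach}([a,d))-t_0+k\Lambda.$$
Then $k\Lambda\le h(d)\le14K\Lambda$.

A *plan* chooses some of the job items released in the segment, which we call *used*. It gives each of them a far deadline $d$ and one of two modes.

- In *exact* mode the entire item is due at $d$. The price is $(1+2/k)w_jh(d)$.
- In *coarse* mode, which is allowed only for whole jobs, volume $\tilde p_j$ is due at $d$ and the rest at $b$. The price is $w_jh(d)$.

An unused job item released in the segment is due at its current deadline or at $b$, whichever is earlier. The plan is *valid* if the block remains feasible. The current deadlines form a valid plan. We adopt a valid plan of least total price. We break ties first by the largest volume due after $b$, and then by the largest number of used items.

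Next we *reserve* some unused whole jobs of the segment. A *request* $(j,\mathcal Q,\beta)$ names a job item $j$ and a set $\mathcal Q$ of classes of its family, each of weight at most $\beta$. It scans the unused whole jobs with class in $\mathcal Q$ in order of release, moving forwards from the release of $j$. It reserves them until it has taken weight at least $\beta$ or none is left. It then does the same moving backwards. Requests are carried out independently, and each reserves weight less than $4\beta$. We make the following requests.

- **(R0)** For each used item and each stub $j$: $\mathcal Q$ is the class of $j$, and $\beta=w_j$.
- **(R1)** For each used whole job $j$: $\mathcal Q=\{w\le w_j,\ \rho>\rho_j\}$ and $\beta=w_j$.
- **(R2)** For each coarse job $j$: $\mathcal Q=\{w<w_j,\ \rho\ge\rho_j\}$ and $\beta=w_j$.
- **(R3)** For each $t\ge1$ and every $(3K4^t)$-th coarse job $j$ of each class, in order of release: $\mathcal Q=\{w\le2^tw_j,\ \rho>\rho_j\}$ and $\beta=2^tw_j$.

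The total reserved weight is $O(1)$ times the weight of the used items and stubs.

Give every reserved job the deadline $b$. The short items of the segment that are neither used nor reserved are called *inner*. All other work released in the segment is due at $b$ or later. An unused whole job that is not inner is called a *spare*.

Schedule the inner items alone by EDF. A *busy period* is a maximal run of occupied slots. Fix a busy period $I$. Until we form the children, all items that we mention are released in $I$.

**Claim 3.5.** *For a request $(j,\mathcal Q,\beta)$, either no inner job has its class in $\mathcal Q$, or some spares with classes in $\mathcal Q$ have total weight exactly $\beta$.*

*Proof.* If there is such an inner job, the scan stopped before reaching it. The scan therefore reserved weight at least $\beta$ between the two release dates, and hence inside $I$. Now apply Claim 2.1(b). □

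**Lemma 3.6.** *Suppose we change the deadlines of non-inner work released in $I$, keeping them at least $b$. Suppose also that, for every $t\ge b$, the volume due after $t$ does not decrease. Then the block remains feasible. Any plan obtained by such a change is valid.*

*Proof.* Consider an interval $[s,t)$ of the row. If $t<b$, neither the change nor any plan adds to the work it must contain. If $t\ge b$, it does not matter whether an item is due at $b$ or earlier. If moreover $s$ is not interior to $I$, the work that the interval must contain does not grow.

Finally, let $s$ be interior to $I$, and let $I$ start at $s_0$. The inner items released in $[s_0,s)$ have volume at least $s-s_0$ and are due by $b$. So the condition for $[s,t)$ follows from the one for $[s_0,t)$. □

Let $D(I)$ be the set of classes $c$ such that no inner job has class $c$ or a class that beats $c$. This is a staircase. It contains $D$, because no pool job has its class in $D$.

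**Lemma 3.7.** *The staircase $D(I)$ contains the following classes.*

*(i) Every class that beats the class of a used whole job.*

*(ii) Every class that is lighter than a coarse job and has at least its ratio.*

*(iii) Every class of weight at most $2^tw$ and ratio greater than $\rho$, provided that $t\ge1$ and there are at least $3K4^t$ coarse jobs of class $(w,\rho)$.*

*Proof.* These are the sets $\mathcal Q$ of requests (R1), (R2) and (R3), each made for a job released in $I$. Each set is a staircase, so it lies in $D(I)$ unless it contains the class of an inner job. In that case Claim 3.5 gives spares of total weight $\beta$.

In (i) and (ii), put these spares in place of the job, in coarse mode and with its deadline. In (iii), put them in place of $2^t$ of the coarse jobs that share a deadline. The price does not increase. In (i) and (iii), the volume due after $b$ increases, by Claim 2.1(a). In (ii) it does not decrease, and more items are used. By Lemma 3.6, this contradicts the choice of the plan. □

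Call a class *open* if it is not in $D(I)$ and contains a used item or a stub. By Lemma 3.7(i) and (B2), every class that beats an open class lies in $D(I)$. Hence the open classes form an antichain. It also follows that each open class contains an inner job. By (R0) and Claim 3.5, it therefore contains a spare.

**Lemma 3.8.** *Let $(w,\rho)$ be an open class.*

*(i) No stub of this class is used.*

*(ii) Fewer than $k$ exact jobs of this class have any given deadline.*

*(iii) The used whole jobs of its family with weight at most $w$, ratio less than $\rho$ and a given deadline have total weight less than $w$.*

*Proof.* In each case we would otherwise improve the plan by Lemma 3.6, using a spare of the class in coarse mode. In (i), the spare replaces the stub. It is cheaper and, by (B2), larger. In (ii), we switch $k$ exact jobs to coarse mode and add the spare. The volume does not decrease, and the price falls from $(k+2)wh(d)$ to $(k+1)wh(d)$. In (iii), the spare replaces jobs of total weight exactly $w$. The price does not increase and the volume grows, by Claim 2.1. □

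**Creating the tokens:** We handle each family separately. Consider its used jobs in open classes. If there are none, we do nothing. Otherwise let $\omega$ be their largest weight. Call an open class *cheap* if it contains a stub or has weight at most $\omega/K$.

If there is a cheap class, let $(w^*,\rho^*)$ be the heaviest one and put $p^*=w^*\rho^*$. Let $u$ be the largest power of two that is at most $\max\{1,p^*/K^2\}$. We make three changes within the open classes.

1. Each used job of ratio at most $\rho^*/K^2$ becomes due at $b$.
2. For each remaining exact job, the volume due after $b$ is rounded down to a multiple of $u$. The rest becomes due at $b$.
3. One spare of class $(w^*,\rho^*)$, called the *helper*, gets the last far deadline for $p^*$ units of its volume.

Whether or not there is a cheap class, we now split each job of an open class that still has work due after $b$. That work is its token, and the remainder is its stub. A token is *coarse* if the plan used its job in coarse mode, and *fine* otherwise. A token holds more than half of its job, so the new stubs satisfy (B2) with respect to $D(I)$.

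**Lemma 3.9.** *The block remains feasible. For each family, this step creates $O_k(1)$ fine tokens, and coarse tokens in $O_k(1)$ classes. The volumes of the fine tokens are multiples of a power of two that is at least $\tilde p_j/(2K^2)$ for every older stub $j$ of the family whose class is not in $D(I)$.*

*Proof.* Open classes that are not cheap have weights in $(\omega/K,\omega]$, so there are at most $\log K$ of them. By Lemma 3.8(ii), each open class has fewer than $3Kk$ exact jobs. This proves the lemma if no class is cheap, since there is then no older stub to consider.

Suppose some class is cheap. The jobs affected by change 1 are lighter than $w^*$, because the open classes form an antichain. By Lemma 3.8(iii) they weigh less than $3Kw^*$ in total, so their size is at most $6Kp^*/K^2$.

In change 2, each job loses at most $p^*/K^2$. At most $3\log K+1$ open classes have weight at least $w^*/K^2$. A job in a lighter open class of weight $w$ has size less than $2w\rho^*$, and these bounds sum to at most $2p^*/K^2$ over the lighter classes. So the total volume moved to deadline $b$ is at most
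$$\big(6K+3Kk(3\log K+3)\big)\,p^*/K^2\le p^*.$$
The helper makes up for this at every far deadline, and Lemma 3.6 gives feasibility.

An exact job yields a token only if its size is at least $u>p^*/(2K^2)$. Its weight then exceeds $w^*/(4K^2)$, so there are $O_k(1)$ fine tokens. Coarse tokens of weight at most $w^*$ have ratios in $(\rho^*/K^2,\rho^*]$, and Lemma 3.7(ii) allows only one such class per ratio.

Finally, $p^*$ is a round integer, and hence a multiple of $u$. Each older stub in the statement lies in a cheap class, so it has $\tilde p_j\le p^*$. □

**Forming the children:** Each busy period $I$ gives a child of level $\ell$. Its staircase is $D(I)$. Its pool consists of the jobs of $X$ that are currently released in $I$ and whose class is not in $D(I)$.

The child receives the inner items of $I$, with deadlines lowered to at most the end of $I$. It also receives the other job items of its pool, all of which are due at $b$. These become deferred. Its row is $I$ followed by one more packet, the *outlet*. The outlet has span $8\Lambda$ and one slot for each unit of deferred volume.

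The child is feasible and satisfies (B2). For (B1), note that inner items keep their type. A short item that has just received its span is of type (b) if it is released at a cut, and of type (c) if it is packed.

The parent settles the new tokens, the long dummies, and the job items that pass to no child. If a whole job is settled in coarse mode, we give all of it the far deadline.

All spans are at least $K>\Lambda_0$. So there are no inner items at scale $\Lambda_0$, and the recursion ends there.

### 3.2 Analysis

**Lemma 3.10.** *The settled job items and tokens cost at most $(1+O(1/k))\,\mathrm{OPT}(S)$.*

*Proof.* We first measure costs from the current release dates. Consider together all blocks that are processed with $\Lambda=\Lambda_\ell$. Let $E_\ell$ be the weight of their long jobs that are not deferred. Let $\Gamma_\ell$ be the cost of these jobs once their deadlines are at segment ends. Let $N_\ell$ be the weight of all non-inner job items. The deferred items, which include the stubs, weigh at most $N_{\ell+1}$.

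A job contributes to at most one $E_\ell$, and then $\Lambda_\ell$ is at most its span. Before that level, its cost is at most $w_jF_j$ or twice its weight times its new span. That level adds at most $7\Lambda_\ell w_j$. So (1) and Lemma 3.3 give
$$\sum_\ell\Lambda_\ell E_\ell=O(\mathrm{OPT}(S)/k^2),\qquad\sum_\ell\Gamma_\ell\le(1+O(1/k^2))\,\mathrm{OPT}(S).\tag{3}$$

For an item with a far deadline $d$, the quantity $w_jh(d)$ exceeds its cost by at most $2k\Lambda_\ell w_j$. So the plans formed by the current deadlines have total price at most
$$\Psi_\ell=(1+2/k)\big(\Gamma_\ell+2k\Lambda_\ell E_\ell+14\Lambda_{\ell+1}N_{\ell+1}\big).$$
The adopted plans have no greater price. Since $h(d)\ge k\Lambda_\ell$, the used items weigh at most $\Psi_\ell/(k\Lambda_\ell)$. Adding the long and the reserved items, we get
$$\Lambda_\ell N_\ell=O(\Psi_\ell/k).\tag{4}$$
Substitute (4) into the definition of $\Psi_\ell$, sum over $\ell$, and use (3). This gives $\sum_\ell\Psi_\ell\le(1+O(1/k))\,\mathrm{OPT}(S)$.

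Now consider what is settled at this scale. Work that keeps a far deadline from a plan costs at most $\Psi_\ell$. Items due at the end of their own segment cost at most $6\Lambda_\ell N_\ell$. A helper costs at most $14K\Lambda_\ell w^*$, where $w^*$ is at most $\omega/K$ or is the weight of a stub in its busy period and family. So the helpers cost $O(\Lambda_\ell N_\ell+\Lambda_{\ell+1}N_{\ell+1})$. By (4), the total over all scales is $(1+O(1/k))\sum_\ell\Psi_\ell$.

It remains to pay for postponements. A postponed job is released at the start of every later block that contains it, so it is never postponed again. It moves by at most $\Lambda_\ell$ if it is long, and by at most its new span otherwise. Each job has at most two settled parts. So the extra cost is at most $2(\mu+\sum_\ell\Lambda_\ell N_\ell)=O(\mathrm{OPT}(S)/k)$. □

To count pools, we call the following subsets of $J$ *basic*:

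- the jobs whose index, or whose original release date, lies in a given interval;
- the jobs whose class lies in a given staircase;
- any union of sets $\{j:w_j\le B,\ p_j/w_j>y\}$, where each $B$ and $y$ is zero or a power of two;
- the union of the boxes that one cut may postpone.

There are few basic sets. A set of the third kind is given by a monotone sequence of exponents. A set of the fourth kind is given by $\Lambda$, $x$, $q$ and $O_k(\sqrt L)$ pairs $(B_i,y_i)$, each of $O(\log L)$ bits.

A set is *simple* if it is a Boolean combination of at most a suitable number $O_k(1)$ of basic sets. There are few simple sets.

**Lemma 3.11.** *Every pool is simple.*

*Proof.* Consider a block of level $\ell$, and the cuts made in its ancestors. The pool jobs that were never postponed are exactly the jobs with $r_j\in[\alpha,\alpha')$, with class outside $D$, that lie in no box postponed by these cuts.

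These cuts are pairwise at least $\Lambda_\ell/2$ apart. So only $O(1)$ of them are within $2\Lambda_\ell$ of $[\alpha,\alpha']$, and each of those contributes one basic set. Consider any other cut, and suppose that an endpoint $s_i$ of one of its postponed rings lies in $[\alpha,\alpha']$. Then $2\Delta_i>2\Lambda_\ell$, so $s_i$ is a multiple of $\Lambda_\ell$. The multiples of $\Lambda_\ell$ divide $[\alpha,\alpha')$ into at most six parts. On each part, the boxes of all these other cuts therefore agree with one basic set of the third kind.

The remaining pool jobs were postponed by a cut at $\alpha$ in some ancestor. They are the jobs of that ancestor's pool that had not been postponed before, lie in the postponed boxes of this cut, and have class outside $D$. The argument above applies to that ancestor as well. □

**Lemma 3.12.** *There are few possible multisets of tokens whose stubs lie in one block.*

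*Proof.* Fix a block and a family. By (B2), the classes of the stubs form an antichain, which we record. The tokens were created in the busy periods $I_1,\dots,I_M$ that define the blocks on the path from the root to this block. Here $M=O(L)$, and each $D(I_i)$ is contained in the staircase of the block.

We start with the fine tokens. Consider the jobs of the family whose stubs lie in the block and were created in $I_1,\dots,I_i$. Let $e_i$ be the least power of two that exceeds all their sizes, or $1$ if there are none. The sequence $(e_i)$ is monotone, so we can record it. By Lemma 3.9, the $O_k(1)$ fine tokens from $I_i$ have volumes that are multiples of $e_{i-1}/(8K^2)$ and less than $e_i$.

The volume of a token leaves at most two choices for its weight. Indeed, the volume lies strictly between $\tilde p_j/2$ and $2\tilde p_j$, and $\tilde p_j$ at least doubles along the antichain. So the number of bits needed for all fine tokens is
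$$\sum_iO_k\big(1+\log(e_i/e_{i-1})\big)=O_k(L).$$

Now let $c_1,c_2,\dots$ be the classes that have coarse tokens, with weights $\omega_1<\omega_2<\cdots$. Their ratios strictly increase, by Lemma 3.7(ii). The class $c_{a+1}$ lies in no $D(I_i)$. So Lemma 3.7(iii) shows that each $I_i$ contributes fewer than $3K(\omega_{a+1}/\omega_a)^2$ coarse tokens to $c_a$.

Let $n_a$ be the number of busy periods that contribute to $c_a$. By Lemma 3.9, $\sum_an_a=O_k(L)$. The last class has at most $n$ tokens. So self-delimiting codes for all the counts have total length
$$O(\log n)+\sum_aO_k\big(n_a+\log(\omega_{a+1}/\omega_a)\big)=O_k(L).\qquad\square$$

Lemmas 3.10, 3.11 and 3.12 together prove Theorem 3.1.

## 4 Weighted Flow Time Minimization Under Knapsack Constraint

The decomposition never refers to profits. We can therefore approximate the whole trade-off between profit and flow-time.

**Theorem 4.1.** *Within the running time of Theorem 1.1, we can compute a list of single machine schedules with the following property. For every $S\subseteq J$, some schedule in the list has profit at least $\pi(S)$ and weighted flow-time at most $(1+\varepsilon)\mathrm{OPT}(S)$.*

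Theorem 1.1, and its analogue for rejection penalties, follow by taking the best schedule in the list.

**The Dynamic Program:** A *load* $f$ assigns an integer to each time interval with integer endpoints. Positive entries stand for work and negative entries for machine time. Let $\mathbf1_R$ be the load that is $1$ on the interval $R$ and $0$ elsewhere. Write $f\preceq f'$ if
$$\sum_{R\subseteq[s,t]}f(R)\le\sum_{R\subseteq[s,t]}f'(R)\quad\text{for all }s<t.$$
In particular,
$$0\preceq\mathbf1_R\preceq\mathbf1_{R'}\quad\text{whenever }R'\subseteq R.\tag{5}$$

A *ladder* is a load $\sum_iv_i\mathbf1_{[m,\,m+128\Delta_{i-1}]}$, for one scale $\Lambda$ and one time $m$, in which each $v_i$ is zero or a power of two. All times and volumes in Section 3 are $O_k(T)$, and we keep to this range. So there are few ladders.

A *state* is a tuple $(X,H,f,\Theta,\gamma)$ in which

- $X$ is a simple set of jobs, and $H$ is an interval of real slots;
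- $f$ is a sum of $O_k(1)$ terms, each a multiple of some $\mathbf1_R$, a ladder, or the negative of a ladder;
- $\Theta$ is a multiset of tokens with a description as in Lemma 3.12;
- $\gamma$ is an integer cost of absolute value $O_k(nT^2)$.

There are few states. A *derivation* of a state is a tree built with the rules of Figure 2. Its profit is the total profit of the jobs at its leaves.

> **Job.** For a job $j$ and an interval $R=[s,t]$ with $s\ge r_j$, derive $(\{j\},\emptyset,p_j\mathbf1_R,\emptyset,w_j(t-r_j))$. For $0<v\le p_j$, also derive
> $$\big(\{j\},\ \emptyset,\ (p_j-v)\mathbf1_R,\ \{(w_j,v)\},\ w_j(t-r_j)-w_jr_j\big).$$
>
> **Slot.** For a real slot $R$, derive $(\emptyset,R,-\mathbf1_R,\emptyset,0)$. Also derive the empty state.
>
> **Join.** Take two states with disjoint job sets $X_1,X_2$ and disjoint sets of slots $H_1,H_2$. Derive any state with $X\supseteq X_1\cup X_2$, $H\supseteq H_1\cup H_2$, $f\succeq f_1+f_2$, $\Theta=\Theta_1+\Theta_2$ and $\gamma=\gamma_1+\gamma_2$.
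>
> **Redeem.** Remove a token $(w,v)$ from $\Theta$. Choose $R=[s,t]$ with $s\ge r_j$ for all $j\in X$. Add $v\mathbf1_R$ to $f$ and $wt$ to $\gamma$, provided that the result is a state.

*Figure 2: Rules of the dynamic program*

A state is *final* if $f=0$ and $\Theta$ is empty.

**Analysis**

**Lemma 4.2.** *A derivation of a final state yields a schedule of its jobs with weighted flow-time at most $\gamma$.*

*Proof.* By the disjointness required in **Join**, every job and every slot occurs in at most one leaf. Match each redeemed token with an equal token created below it. Each job is then divided into at most two pieces. Each piece has an interval $R$ that begins no earlier than the job's release date.

By induction, the load of the pieces and slots introduced below a state is $\preceq f$. At the root, this says that no interval contains more work than its length. So EDF completes every piece within its interval. The flow-time of $j$ is at most the sum of $t-r_j$ over the intervals $[s,t]$ of its pieces. The weighted total of these sums is $\gamma$. □

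**Lemma 4.3.** *For every $S$, some final state with $\gamma\le(1+O(1/k))\,\mathrm{OPT}(S)$ has a derivation whose jobs are exactly those of $S$.*

*Proof.* Take the tree of Theorem 3.1. We define the *balance* of a set of slots and dummies as a load. Each virtual slot with range $R$ contributes $\mathbf1_R$. Each dummy of volume $v$ contributes $-v\mathbf1_R$, where $R$ is the range of its packet.

Apart from the outlet, the virtual slots of a block come from a single cut. So do its dummies. Processing the block adds at most $3K$ cuts. By Lemma 3.2, all balances below therefore have the form allowed in a state.

Working from the leaves upwards, we derive a state for each block. It consists of the block's pool, its real slots, its balance, and the tokens of its stubs. The derivation uses exactly the jobs of $S$ in the pool.

Consider a block after all the steps of Section 3.1. Schedule it by EDF, breaking ties in favour of inner items. All other work is due at ends of segments, so the inner items occupy exactly their busy periods. Other work released in a busy period is done after that period.

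We sweep over the positions $z$ of the row that are not interior to a busy period. Let $R(z,d)$ be the smallest interval that contains the ranges of the slots in $[z,d)$. Let $v_d$ be the volume released before $z$ that is still pending at $z$ and is due at the segment end $d$.

At $z$ we keep the following state. Its jobs are the pool jobs currently released before $z$, and its slots are the real slots before $z$. Its tokens are those of the stubs among these jobs that the block received from its parent. Its load is
$$\big(\text{balance of the slots before $z$ and the dummies released before $z$}\big)+\sum_dv_d\mathbf1_{R(z,d)}.$$
As $z$ advances, the intervals $R(z,d)$ shrink, which **Join** allows by (5). The sweep has four kinds of steps.

*A busy period $I$ that ends at $z'$.* Take the state of the child. Redeem each token that was created in $I$ with the interval $R(z',d)$, where $d$ is its deadline. This interval begins no earlier than any release date in the child's pool. Now join with the current state. The range of the outlet contains $R(z',b)$, where $b$ is the end of the segment. So by (5), we may replace the outlet's term by adding its volume to $v_b$.

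*A settled job item.* Apply **Job** with the smallest interval that contains the ranges of its window. If the item is a stub, this creates its token. Then join, adding its volume to the counter of its deadline. We add the items released in a busy period just after that period, and the others just before their first slot. Within each such group we proceed in order of job index.

*A settled dummy of volume $v$.* We treat it at the same point as a job item with its release date. We add $v$ to its counter and subtract $v\mathbf1_R$, where $R$ is the range of its packet. This is allowed by Claim 3.4 and (5).

*A slot outside the busy periods.* Suppose it serves work due at $d$. Its range lies in $R(z,d)$, and we decrease $v_d$ by one. If the slot is real, a **Slot** leaf cancels this unit. If it is virtual, the unit becomes its term in the balance. Both are allowed by (5), and so is adding the term of an idle virtual slot.

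Every job set in this sweep is a Boolean combination of the pool, the pool of one child, the postponed sets of the block's cuts, and a constant number of intervals of release dates and indices. So it is simple. Every multiset of tokens has its stubs in the block or in one child. Hence all these tuples are states.

At the end of the row nothing is pending, and the packets and dummies of the block's own cuts cancel. We are left with the required state. For the root, this state is final. Each settled job item and token has added at most its cost to $\gamma$, so Lemma 3.10 gives the bound. □

*Proof (Theorem 4.1).* For each guess of $p_{\max}$ and $w_{\max}$, we compute a most profitable derivation of every state.

Suppose that a state occurs twice on a root-to-leaf path of a derivation. The subtrees joined between the two occurrences contain no jobs, so we can remove that part without losing profit. Hence it suffices to consider derivations whose depth is at most the number of states. We apply all rules for that many rounds. For each state we keep the best profit found, together with the pieces and tokens that attain it. This takes $T^{O_k(1)}$ arithmetic operations.

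We output the schedule of Lemma 4.2 for each derivable final state, converted back to the original instance. For a given $S$, consider the guess that matches $S$ and the final state of Lemma 4.3. Its schedule has profit at least $\pi(S)$. Including the losses of Section 2, its weighted flow-time is at most $(1+O(1/k))\,\mathrm{OPT}(S)\le(1+\varepsilon)\,\mathrm{OPT}(S)$. □
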